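# Delay-Energy Lower Bound on Multi-Way Relay Network Coding with Equal-Rate Poisson Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relay saves energy by holding packets until they can be coded together. Zeng and Chen found the resulting delay-energy curve for two nodes and a family of XOR policies. We study $N$ nodes that exchange all their packets through one relay over ideal channels, with independent Poisson arrivals of equal rate $\lambda$. Headers are free, and we allow every causal zero-error code whose schedule does not depend on the payloads.

With $N-1+\delta$ transmissions per $N$ packets, $0<\delta\le1$, we show that the minimum average delay is
$$\frac1\lambda\left[\frac{N-1}{4N\delta}-\frac{(N-2)(1-\delta)}{6N}\right]$$
up to an error below $\delta/(4\lambda)$, for every $N\ge2$. We also find the exact limiting curve as $N\to\infty$. The two-node curve is a lower bound for all $N$. Adding nodes raises it by at most a factor of 2, and this factor is sharp. For fixed $\delta<1$, the best scheme that waits for a whole block before coding has $(2+o(1))\ln N$ times the optimal delay.

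## I. Introduction

Network coding [1] lets a relay serve several receivers with one broadcast. When traffic is random, the packets to be mixed do not arrive together, and the relay must choose between waiting and spending more energy.

This choice is well studied for two nodes. Opportunistic network coding was introduced in [2], and a continuous-time relay was analyzed in [3]. In [4], queue-length thresholds were proved optimal among XOR policies in slotted time. The closest work is that of Zeng and Chen [5]. They consider two Poisson flows of rate $\lambda$, normalized energy $1+\delta$, and a family of policies called Enhanced Network Coding (ENC). With a large enough buffer, the best ENC policy has delay
$$\frac{k+1}{2\lambda}\,[1-(k+1)\delta],\qquad k=\left\lfloor\frac{1-\delta}{2\delta}\right\rfloor. \tag{1}$$

The $N$-node version of this network is the multi-way relay with full data exchange [6], [7]. For a fixed batch of packets, its downlink is an index coding problem solved in [8]: if node $i$ supplies $n_i$ packets, the relay needs $\sum_i n_i-\min_i n_i$ broadcasts. Index coding with random arrivals was treated in [9], which gives stability results and order bounds on the backlog. There, each coding action must deliver all the packets that it uses.

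These works leave open how much (1) changes when general codes and more nodes are allowed. We answer this for equal-rate Poisson traffic, in the model of Section II. An entropy argument reduces every code to a problem of keeping $N$ counters close together. An explicit potential function then solves that problem to within $\delta/(4\lambda)$. As $N\to\infty$, the optimal delay $d$ obeys the exact law
$$1-\delta=2\lambda d\,\bigl(1-e^{-1/(2\lambda d)}\bigr),\qquad 0<\delta<1.$$
To our knowledge, even the leading constant $(N-1)/(4N)$ was unknown for $N\ge3$.

Section II describes the model and the coding scheme. Section III bounds the delay of block schemes, builds a queuing model for an arbitrary code, and analyzes a threshold rule. Section IV derives the optimal trade-off, and Section V evaluates it.

## II. System Model

Packets of nodes $1,\dots,N$ reach the relay according to independent Poisson processes $A_i(t)$ of rate $\lambda$. Each node knows its own packets and wants all the others. The payloads are independent uniform $b$-bit strings, independent of the arrivals. Lengths and entropies are measured in units of $b$ bits. As in [5], broadcasts are error-free and take no time.

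A *scheme* chooses the times, lengths and encoding maps of its broadcasts from the arrival times seen so far and an independent random seed. It makes finitely many broadcasts in any bounded interval. An encoding map may be any function of the payloads received so far, and memory is unlimited. The nodes learn the schedule and the maps for free. Since the schedule does not depend on the payloads, timing carries no data.

Let $E(t)$ be the total length broadcast by time $t$. Let $B(t)$ count the pairs (packet, destination) for which the packet has arrived but the destination cannot yet decode it without error. The normalized energy and the average delay, in the form given by Little's law, are
$$\bar E=\limsup_{T\to\infty}\frac{\mathbb E E(T)}{\lambda T},\qquad D=\limsup_{T\to\infty}\frac{\int_0^T\mathbb E B(t)\,dt}{N(N-1)\lambda T}.$$
Uncoded forwarding has $\bar E=N$ and $D=0$. For $0<\delta\le 1$, define
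$$d_N^*(\delta)=\inf\{D:\ \bar E\le N-1+\delta\}.$$
Write $\rho=1-\delta$. For $0<\delta<1$, let $\theta>0$ be the unique solution of
$$\rho\,\theta=1-e^{-\theta}. \tag{2}$$
In all proofs we rescale time so that $\lambda=1$.

Our upper bounds use a scheme that we call *Incremental Network Coding* (INC). A causal rule admits or refuses each packet on arrival. The $r$-th admitted packets of the $N$ nodes form *round* $r$.

1. A refused packet is broadcast uncoded at once.
2. The first packet $y_r$ of round $r$ is stored, and nothing is sent.
3. Each later packet $x$ of round $r$ is broadcast at once as $x\oplus y_r$. When the round has all $N$ packets, the relay deletes $y_r$.

Delivering $N$ packets by $N-1$ pairwise XORs is a known code [7]–[9]. INC sends each XOR as soon as it exists.

A node with a packet in round $r$ can compute $y_r$, and hence every packet now in that round. The other nodes decode nothing from the round, but keep its broadcasts for later. So if $Q_i(t)$ counts the admitted packets of node $i$, then
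$$B=h(Q),\qquad E=\sum_iA_i-\max_iQ_i,\qquad\text{where } h(q)=\sum_{i<j}|q_i-q_j|. \tag{3}$$

We write $\mathbf 1=(1,\dots,1)$ and $\nabla_iF(q)=F(q+e_i)-F(q)$. For integer $u$, we put $\psi(u)=u(u+1)$ if $u\ge0$ and $\psi(u)=0$ otherwise.

## III. Delay-Energy Trade-off Analysis

### A. Why Not Wait and Code?

A *block scheme* repeatedly selects a set of waiting packets and, at one instant, broadcasts a function of them from which every node decodes them all. It never uses those packets again. This class contains ENC and follows the restriction on coding actions in [9]. Let $d_N^{\rm blk}(\delta)$ be the infimum of $D$ over block schemes with $\bar E\le N-1+\delta$.

**Theorem 1.** For fixed $0<\delta<1$ and $N\to\infty$,
$$\lambda\, d_N^{\rm blk}(\delta)\ge(1-o(1))\,\frac{\ln N}{\theta}.$$

*Proof.* Assume $D<\infty$. Let $K_i(t)$ count the waiting packets of node $i$, and let $\bar K=\frac1N\sum_iK_i$. Then $B=N(N-1)\bar K$, so $\mathbb E\bar K(T_n)$ is bounded along some sequence $T_n\to\infty$.

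A block with $n_i$ packets from node $i$ must give that node $\sum_{j\ne i}n_j$ new packets. Its length is therefore at least $\sum_j n_j-\min_jn_j$. Let $S(t)$ be the sum of $\min_jn_j$ over the blocks sent by time $t$. Then $E\ge\sum_iA_i-N\bar K-S$, which gives $\mathbb ES(T_n)\ge(\rho-o(1))T_n$.

For any $\tau>0$,
$$S(t+\tau)-S(t)\le\min_i\,[K_i(t)+A_i(t+\tau)-A_i(t)].$$
Fix $0<\eta<1$. At least $\eta N$ nodes have $K_i(t)\le\bar K(t)/(1-\eta)$, and their future arrivals are independent of the past. Take expectations and average over $t\in[0,T_n]$. In the limit,
$$\rho\tau\le \frac{D}{1-\eta}+G,$$
where $G$ is the expected minimum of $\lceil\eta N\rceil$ independent Poisson variables of mean $\tau$.

Put $\alpha=e^{-\theta}$ and $\kappa=1-\alpha+\alpha\ln\alpha>0$. By (2), $\kappa=\theta(\rho-\alpha)$. Choose $\tau=(1-\eta)\ln N/\kappa$. By Stirling's formula, each Poisson variable equals $\lfloor\alpha\tau\rfloor$ with probability $e^{-\kappa\tau+o(\tau)}=N^{-1+\eta+o(1)}$. When all variables but the first miss this value, bound the minimum by the first. This gives
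$$G\le\alpha\tau+\tau\bigl(1-N^{-1+\eta+o(1)}\bigr)^{\lceil\eta N\rceil-1}=\alpha\tau+o(1).$$
Hence $D\ge(1-\eta)^2\ln N/\theta-o(1)$. Since $\eta$ is arbitrary, the theorem follows. ∎

### B. Queuing Model of an Arbitrary Code

A general code has no rounds, but it does have an analogue of the counters in (3). Fix the arrival times and the seed. Let $X_i(t)$ denote the payloads received from node $i$ by time $t$, and let $Y(t)$ denote all broadcasts by that time. Define
$$Q_i(t)=H(X_i(t)\mid Y(t)),\qquad U_i(t)=A_i(t)-Q_i(t),$$
where only the payloads are random. Thus $Q_i$ is what a listener without side information does not know about node $i$. It is a causal function of the arrivals and the seed.

**Lemma 1.** For every scheme, $U_i$ is nondecreasing, $0\le Q_i\le A_i$, and $B\ge h(Q)$. If $D<\infty$ and $\bar E\le N-1+\delta$, there is a sequence $T_n\to\infty$ such that
$$\mathbb E\min_iQ_i(T_n)\ge(\rho-o(1))\,T_n. \tag{4}$$

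*Proof.* We have $U_i(t)=I(X_i(t);Y(t))$, which lies in $[0,A_i(t)]$. Both arguments grow with $t$, so $U_i$ is nondecreasing.

The number of packets of node $j$ that node $i$ cannot decode is at least
$$H(X_j\mid X_i,Y)\ge(Q_j-Q_i)^+.$$
Summing over ordered pairs gives $B\ge h(Q)$.

With $X=(X_1,\dots,X_N)$, we have for every $i$
$$\sum_jA_j=H(X)\le H(Y)+H(X_i\mid Y)+H(X\mid X_i,Y)\le E+Q_i+B.$$
If $D<\infty$, then $\mathbb EB(T_n)$ is bounded along some sequence $T_n\to\infty$. This gives (4). ∎

### C. Delay and Energy of the Threshold Rule

We return to INC. Call node $i$ a *leader* if $Q_i=\max_jQ_j$. Let
$$m=\sum_j\bigl(\max_iQ_i-Q_j\bigr)$$
be the number of vacancies in unfinished rounds.

The *threshold rule* $(k,p)$, with integer $k\ge0$ and $0\le p\le1$, admits every packet of a non-leader. It admits a leader's packet if $m<k$, admits it with probability $p$ if $m=k$, and refuses it if $m>k$. Every unfinished round has a vacancy, so the relay stores at most $k+1$ packets.

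Under this rule $m\le k+N-1$. Hence $Q$ modulo $\mathbf 1$ is a finite Markov chain. The state $m=0$ is reachable from every state, so the stationary law is unique and continuous in $p$. A long run of arrivals from one node causes a refusal, so refusals have positive rate. Define
$$\mu=\frac{(N-1)(1-\delta)}{2\delta},\qquad C_N(\delta)=\frac{(N-1)(1-\delta^2)}{4N\delta}-\frac{(N-2)(1-\delta)}{6N}.$$
Expanding shows that
$$N(N-1)\,C_N(\delta)=\delta\mu^2+(1-\delta)\frac{(N-1)(2N-1)}6. \tag{5}$$

**Theorem 2.** Suppose that a threshold rule refuses a fraction $\delta$ of the packets. Let $m^*$ be the value of $m$ seen by a refused packet in steady state. Then $\bar E=N-1+\delta$, $\mathbb Em^*=\mu$, and
$$\lambda D=C_N(\delta)+\frac{\delta\operatorname{Var}(m^*)}{N(N-1)}. \tag{6}$$

*Proof.* The differences $Q_i-Q_j$ are bounded, so every $Q_i$ grows at rate $1-\delta$. The energy follows from (3).

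For the delay we use a drift identity, in the spirit of Kingman's bound [10]. Let $f(x)=x^2+\sigma x$, with $\sigma$ arbitrary. For $q\in\mathbb Z^N$, put $m_i=\sum_j(q_i-q_j)$ and
$$\omega_i(q)=\frac{f(m_i)}N-\sum_j\psi(q_j-q_i-1).$$
For $j\ne i$,
$$\nabla_j\omega_i=\frac{1-\sigma-2m_i}{N}-2(q_j-q_i)^+.$$
This is symmetric in $i$ and $j$, because $m_i-m_j=N(q_i-q_j)$. So there is a function $\Phi$ on $\mathbb Z^N$ with $\nabla_i\Phi=\omega_i$ for all $i$.

Since $\omega_i(q+\mathbf 1)=\omega_i(q)$, the difference $\Phi(q+\mathbf 1)-\Phi(q)$ is a constant $\Delta$. Raising the coordinates of $q=0$ one at a time gives
$$\Delta=\frac1N\sum_{s=0}^{N-1}f(-s)=\frac{(N-1)(2N-1)}6-\sigma\,\frac{N-1}2.$$
Also $\sum_im_i=0$ and $\sum_im_i^2=N\sum_{i<j}(q_i-q_j)^2$, so $\sum_i\omega_i=h$. For a leader, $\omega_i=f(m)/N$.

We compute the growth rate of $\mathbb E\Phi(Q(t))$ in two ways. It equals $(1-\delta)\Delta$, because $\Phi(Q)-\Delta\min_iQ_i$ is bounded. It also equals the rate at which $\omega_i$ accumulates over all arrivals, minus the part due to refusals. Refusals occur at rate $N\delta$ and only at leaders. Hence, in steady state,
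$$(1-\delta)\Delta=\mathbb Eh(Q)-\delta\,\mathbb Ef(m^*).$$
The coefficient of $\sigma$ gives $\mathbb Em^*=\mu$. The constant term, together with (3) and (5), gives (6). ∎

## IV. Optimal Delay-Energy Trade-off

We first treat a fixed number of nodes, and then let the number grow.

### A. Any Number of Nodes

For an integer $k\ge0$, put
$$\gamma_k=\frac1N\sum_{s=0}^{N-1}\psi(k+s)=k^2+kN+\frac{N^2-1}3,\qquad \ell_{N,k}(\delta)=\frac{(1-\delta)\gamma_k-k(k+1)}{N(N-1)}.$$
By (5) and $\delta\mu=(N-1)(1-\delta)/2$,
$$\ell_{N,k}(\delta)=C_N(\delta)+\frac{\delta(\mu-k)(k+1-\mu)}{N(N-1)}. \tag{7}$$
The maximum over $k$ is attained at $k=\lfloor\mu\rfloor$. We denote it by $L_N(\delta)$. Thus $L_N\ge C_N$, and $L_2/\lambda$ is exactly the curve (1).

**Lemma 2.** For each $k\ge0$, there is a coordinatewise nondecreasing function $W$ on $\mathbb Z_{\ge0}^N$ such that
$$W(q)\ge\gamma_k\min_iq_i,\qquad \sum_i\nabla_iW(q)\le h(q)+k(k+1).$$

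*Proof.* For integer $u$, let
$$a(u)=\frac{\psi(u+N)-\psi(u)}N,\qquad g(u)=\sum_{y<u}a(y).$$
The function $g$ is nonnegative and nondecreasing, and it vanishes for $u\le1-N$. Telescoping gives $g(k)=\gamma_k$.

The second differences of $\psi$ are at most 2, so $u^2-\psi(u)$ is convex on $\mathbb Z$. Comparing its difference quotients over $[u,u+v]$ and $[u,u+N]$ gives
$$v\,a(u)\le v(N-v)+\psi(u+v)-\psi(u) \tag{8}$$
for $1\le v\le N$. The inequality is trivial for $v=0$.

Let $M_r(q)=\sum_j(r-q_j)^+$, and define
$$W(q)=\sum_{r\ge1}g\bigl(k-M_r(q)\bigr).$$
Only finitely many terms are nonzero, and each is nondecreasing in $q$. The terms with $r\le\min_iq_i$ equal $\gamma_k$, which proves the first inequality.

Let $v_r=M_r-M_{r-1}=\#\{j:q_j<r\}$, and note that $M_0=0$. Counting the pairs separated by each level gives $h(q)=\sum_{r\ge1}v_r(N-v_r)$. Raising $q_i$ by one lowers $M_r$ by one if $q_i<r$, and leaves it unchanged otherwise. By (8),
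$$\sum_i\nabla_iW=\sum_{r\ge1}v_r\,a(k-M_r)\le h(q)+\sum_{r\ge1}\bigl[\psi(k-M_{r-1})-\psi(k-M_r)\bigr].$$
The last sum equals $\psi(k)=k(k+1)$. ∎

**Theorem 3.** For $2\le M\le N$ and $0<\delta\le1$, we have $\lambda\, d_N^*(\delta)\ge L_M(\delta)$.

*Proof.* First let $M=N$. Take a scheme with $D<\infty$ that meets the energy constraint, and let $Q$ be as in Lemma 1. We round $Q$ by the standard device of a common random shift. Let $\xi$ be independent and uniform on $[0,1)$, and put $\tilde Q_i=\lfloor Q_i+\xi\rfloor$.

Rounding preserves order, and $\mathbb E\lfloor x+\xi\rfloor=x$. So it preserves the expectations of $h(Q)$ and of $\min_iQ_i$. Also $\tilde Q_i-A_i$ is nonincreasing. Since $W$ is nondecreasing,
$$W(\tilde Q(T))\le W(0)+\sum_i\int_0^T\nabla_iW(\tilde Q(t-))\,dA_i(t).$$
The integrands are nonnegative and predictable, so $dA_i$ may be replaced by $dt$ in expectation. Lemma 2 gives
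$$\gamma_k\,\mathbb E\min_iQ_i(T)\le W(0)+\int_0^T\mathbb Eh(Q(t))\,dt+k(k+1)T. \tag{9}$$
Divide by $T=T_n$ and apply Lemma 1. The result is $D\ge\ell_{N,k}(\delta)$ for every $k$.

For $M<N$, the same argument gives (9) for each set of $M$ coordinates, with $W$, $h$ and $\gamma_k$ defined for $M$ nodes. Average over these sets. Each minimum is at least the minimum over all $N$ nodes, and the average of the $h$ terms is $\frac{M(M-1)}{N(N-1)}h(Q)$. Hence $D\ge\ell_{M,k}(\delta)$. ∎

In particular, $d_N^*(\delta)\to\infty$ as $\delta\to0$, so no scheme with $\bar E\le N-1$ has finite delay. We can now state the main result.

**Theorem 4.** For every $N\ge2$ and $0<\delta\le1$,
$$C_N(\delta)\le L_N(\delta)\le\lambda\, d_N^*(\delta)\le \frac{N-1}{4N\delta}-\frac{(N-2)(1-\delta)}{6N}. \tag{10}$$
The two outer expressions differ by $\frac{N-1}{4N}\delta$. A threshold rule that stores at most $\mu+1$ packets satisfies the upper bound. Threshold rules are exactly optimal in the following cases.

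1. If $N=2$, then $\lambda d_2^*=L_2$ for every $\delta$.
2. If $N=3$, then $\lambda d_3^*=L_3$ at the energy of each rule $(k,0)$.
3. If $1-\delta\le(1+\frac12+\dots+\frac1N)^{-1}$, then $\lambda d_N^*=(1-\delta)/2$.

*Proof.* Under the rule $(k,p)$, we have $k\le m^*\le k+N-1$. By Theorem 2, $k\le\mu$, so the refused fraction tends to 0 as $k\to\infty$. The rule $(0,0)$ refuses everything, and $(k,1)$ is the same rule as $(k+1,0)$. By continuity in $p$, every $\delta\in(0,1]$ is attained.

The range of $m^*$ gives $\operatorname{Var}(m^*)\le(N-1)^2/4$. Now (6) and Theorem 3 prove (10). The storage bound follows from $k\le\mu$.

In cases 1 and 2, $m^*$ takes values in $\{k,k+1\}$. Its variance is then $(\mu-k)(k+1-\mu)$, so (6) coincides with the lower bound (7).

In case 3, use the rules $(0,p)$, which keep at most one round unfinished. For $p>0$, rounds occur at rate
$$1-\delta=\Bigl(\frac1{Np}+\sum_{j=1}^{N-1}\frac1j\Bigr)^{-1}.$$
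Together with $p=0$, this covers the stated range. After one of two given nodes joins a round, the other joins after a mean time of 1. Hence $\mathbb Eh(Q)=(1-\delta)\binom N2$ and $D=(1-\delta)/2=\ell_{2,0}(\delta)$. This is optimal by Theorem 3. ∎

### B. Many Nodes

The gap in (10) can be closed in the limit of many nodes.

**Theorem 5.** Let $0<\delta<1$. Then $\lambda\, d_N^*(\delta)\le1/(2\theta)$ for every $N$, and
$$\lim_{N\to\infty}\lambda\, d_N^*(\delta)=\frac1{2\theta}.$$

*Proof.* Give node $i$ a credit $Z_i(t)$, as in a token bucket. The credit grows at rate $\rho$ and is replaced by $(Z_i-1)^+$ at each arrival from node $i$. Thus
$$Z_i(t)=Z_i(0)+\rho t-A_i(t)+R_i(t), \tag{11}$$
where $R_i$ is nondecreasing and increases only at jumps that leave $Z_i$ at zero.

We use a standard fact [11]. If a Lévy process $V$ has no upward jumps and has negative mean, and $\mathbb Ee^{\theta V(1)}=1$ with $\theta>0$, then its reflection at zero has an exponential stationary law of rate $\theta$. For $V(t)=\rho t-A_i(t)$, the equation for $\theta$ is (2).

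Two copies of $Z_i$ driven by the same arrivals stay ordered, and they have merged once the upper copy reaches zero. By Wald's identity, this takes mean time at most $(z+1)/\delta$ from level $z$.

*Step 1: the upper bound.* Start all credits at zero, and let $\xi$ be uniform on $[0,1)$. The counter
$$Q_i(t)=\lfloor\rho t-Z_i(t)+\xi\rfloor \tag{12}$$
changes only at arrivals from node $i$, and then by 0 or 1. So it defines an admission rule for INC. The credits are independent and dominated by stationary copies, with which they merge. Hence $\mathbb E\max_iQ_i=\rho t+O(1)$ and
$$\mathbb E|Q_i-Q_j|=\mathbb E|Z_i-Z_j|\to1/\theta.$$
By (3), $\bar E=N-1+\delta$ and $D=1/(2\theta)$.

*Step 2: two facts about one node.* From now on the credits are stationary, with initial values independent of each other and of everything else. Let
$$\phi(z)=\Pr(Z_j>z)-\Pr(Z_j<z)=2e^{-\theta z}-1,$$
$$\beta(t)=\mathbb E[\phi(Z_i(t))\mid Z_i(0)=0].$$
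The function $\phi$ is bounded and decreasing, with stationary mean zero. The coupling therefore gives $\beta\ge0$ and $c:=\int_0^\infty\beta(t)\,dt<\infty$. It also shows that $\mathbb E[\phi(Z_i(t))\mid Z_i(0)=z]$ is at most $\beta(t)$ and tends to zero.

Let $U_i$ be any causal nondecreasing process with $0\le U_i\le A_i$. It may depend on the arrivals of all nodes. By Fubini's theorem and the Markov property,
$$\mathbb E\int_0^\tau U_i(t)\phi(Z_i(t))\,dt=\mathbb E\int_0^\tau dU_i(s)\int_s^\tau\phi(Z_i(t))\,dt\le c\,\mathbb EU_i(\tau). \tag{13}$$

Next, stationarity and (11) give $\mathbb ER_i(t)=\delta t$. Since $R_i$ increases only when $Z_i=0$,
$$\mathbb E[R_i(t)\phi(Z_i(t))]=\delta\int_0^t\beta(s)\,ds.$$
Also $\mathbb E[Z_i(t)\phi(Z_i(t))]=-1/(2\theta)$, and $\mathbb E[Z_i(0)\phi(Z_i(t))]\to0$ by dominated convergence. Multiplying (11) by $\phi(Z_i(t))$ and taking expectations, we obtain
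$$F(t):=\mathbb E[A_i(t)\phi(Z_i(t))]\to\frac1{2\theta}+c\delta. \tag{14}$$

*Step 3: a finite horizon.* For $q\in\mathbb R^N$, let
$$J(q)=\inf_U\ \mathbb E\Bigl[\int_0^\tau h(q+A-U)\,dt+c(N-1)\sum_iU_i(\tau)\Bigr].$$
The infimum is over nonnegative, nondecreasing, right-continuous causal functions $U$ of the arrivals. The cost is jointly convex in $(q,U)$, so $J$ is convex. It is also unchanged by permutations and by adding multiples of $\mathbf 1$. Averaging $q$ over permutations gives $J(q)\ge J(0)$.

For $q=0$, replacing each $U_i$ by $\min(U_i,A_i)$ replaces $Q_i=A_i-U_i$ by its positive part. This increases neither cost term. So we may assume $0\le Q_i\le A_i$, and then $\mathbb EQ_i^2\le(\tau+1)^2$. At every time,
$$h(Q)\ge\sum_{i<j}(Q_i-Q_j)\operatorname{sgn}(Z_j-Z_i)=\sum_iQ_i\sum_{j\ne i}\operatorname{sgn}(Z_j-Z_i).$$
Given $Z_i(t)$, the inner sum has mean $(N-1)\phi(Z_i(t))$ and variance at most $N-1$. By the Cauchy–Schwarz inequality,
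$$\mathbb Eh(Q)\ge(N-1)\sum_i\mathbb E[(A_i-U_i)\phi(Z_i)]-N\sqrt{N-1}\,(\tau+1).$$
Integrating and using (13) gives
$$\frac{J(0)}{N(N-1)}\ge\int_0^\tau F(t)\,dt-\frac{\tau(\tau+1)}{\sqrt{N-1}}. \tag{15}$$

*Step 4: an arbitrary scheme.* Take $Q$, $U$ and $T_n$ from Lemma 1, and cut $[0,T_n]$ into intervals of length $\tau$. Given the past and the seed, each complete interval has expected cost at least $J(0)$. By (4), $\mathbb EU_i(T_n)\le(\delta+o(1))T_n$. So (15) gives
$$D+c\delta\ge\frac1\tau\int_0^\tau F(t)\,dt-\frac{\tau+1}{\sqrt{N-1}}.$$
Neither $F$ nor $c$ depends on $N$. Let $N\to\infty$ and then $\tau\to\infty$, and apply (14). ∎

The next corollary says how far the bound (1) can be raised by adding nodes.

**Corollary 1.** For all $N\ge2$ and $0<\delta\le1$,
$$d_2^*(\delta)\le d_N^*(\delta)\le2\,d_2^*(\delta).$$
Moreover, $d_N^*(\delta)/d_2^*(\delta)\to2(N-1)/N$ as $\delta\to0$, so the factor 2 cannot be reduced.

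*Proof.* The first inequality and the limit follow from Theorems 3 and 4. The second inequality is trivial for $\delta=1$. For $\delta<1$, it suffices to show that
$$\frac1{2\theta}\le2C_2(\delta)=\frac{1-\delta^2}{4\delta}.$$
By (2), this is $2\delta\le(1-e^{-\theta})(1+\delta)$. Substituting $\delta=1-(1-e^{-\theta})/\theta$ reduces it to $\theta\le\sinh\theta$. ∎

**Corollary 2.** For fixed $0<\delta<1$ and $N\to\infty$,
$$d_N^{\rm blk}(\delta)=(2+o(1))\,d_N^*(\delta)\ln N.$$

*Proof.* Use the admission rule (12), but hold each round until it is complete. This is a block scheme with $\bar E=N-1+\delta$. Its mean number of waiting packets per node is at most
$$\mathbb E\max_iZ_i\le\frac{1+\ln N}\theta.$$
So Theorem 1 is tight, and Theorem 5 gives the ratio. ∎

## V. Numerical Results

Table I evaluates the formulas above. Each interval runs from $L_N(\delta)$ to the upper bound in (10), rounded outward. The columns for $N=2$ and $N\to\infty$ give the exact values to three decimals.

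**Table I.** Minimum normalized delay $\lambda\, d_N^*(\delta)$.

| $\delta$ | $N=2$ | $N=3$ | $N=5$ | $N=10$ | $N\to\infty$ |
|---|---|---|---|---|---|
| 0.20 | 0.600 | [0.755, 0.789] | [0.880, 0.920] | [0.973, 1.019] | 1.077 |
| 0.10 | 1.250 | [1.600, 1.617] | [1.890, 1.910] | [2.107, 2.130] | 2.330 |
| 0.05 | 2.500 | [3.272, 3.281] | [3.895, 3.905] | [4.362, 4.374] | 4.832 |

We make two observations.

1. The bounds tighten as energy becomes scarce. Their relative gap is $O(\delta^2)$ as $\delta\to0$, uniformly in $N$.
2. Each row fixes the fraction $1-\delta$ of the possible saving that is collected. That saving is one transmission in $N$, so it shrinks as the network grows. The delay needed to collect a given fraction of it stays bounded.

## VI. Conclusions

For a multi-way relay with full data exchange and equal-rate Poisson traffic, we determined the optimal delay to within $\delta/(4\lambda)$ for every number of nodes, and exactly in the limit of many nodes. The lower bounds cover all causal zero-error codes with payload-independent schedules. No such code improves on the curve of Zeng and Chen, and adding nodes at most doubles that curve. The exact curve at all energies for a fixed $N\ge3$ remains open, as does the case of unequal rates.
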